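# Separate Auctions or an Entry Fee: Approximately Optimal Mechanisms for Independent Dynamic Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal dynamic mechanisms are understood mainly for one-dimensional private information, while multi-item environments with evolving types have been left to numerical search. We show that, for independent items, a constant fraction of the optimum needs no link between items beyond an entry fee. Consider any number of independent buyers whose payoffs add across $m$ independent markets. Each market is finite, with a finite horizon, but has arbitrary valuations, per-buyer costs, and allocation-dependent type dynamics. Buyers observe only their own allocations and decide at the outset whether to participate. We prove that the seller earns at least $1/8$ of the optimal profit by running a separate mechanism in each market, either with or without one posted entry fee per buyer. The proof does not use the first-order approach. For a fixed horizon and number of buyers, the mechanism is computable in polynomial time, up to an arbitrarily small additive loss. For discounted infinite-horizon multi-item bandit auctions with random-walk values, monotone hazard rates, and constant costs, the better of two explicit index mechanisms is within a factor $4+\sqrt2$ of optimal, even when reports and outcomes are public.

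## 1 Introduction

*Dynamic mechanism design* asks how to sell to buyers whose private information changes over time, often in response to what they have bought. An advertiser, for example, learns the value of a keyword by winning it. A platform sells many keywords at once, so it could make today's terms for one keyword depend on the whole history of reports about the others. The space of such mechanisms is enormous, and it is natural to ask how much of that space the seller needs.

Analytical work offers little guidance. The characterizations of Eső & Szentes (2007), Kakade et al. (2013), and Pavan et al. (2014) use a one-dimensional initial type and the *first-order approach*, which retains only local incentive constraints. That approach can fail even for one item (Battaglini & Lamba, 2019). Linear programming avoids it (Papadimitriou et al., 2016; Zhang & Conitzer, 2021), but the programs grow exponentially with the number of items.

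Our starting point is *Mechanism Design as Inverse Games* (Anonymous, n.d.). That paper formulates a *multi-item bandit auction*, in which a buyer's value for each item evolves when she wins that item. It observes that no analytical solution is known and searches for mechanisms with neural networks. The resulting mechanisms are approximately incentive compatible, and there is no multi-item benchmark against which to measure their profit.

We give an approximation theorem for this problem and for a much larger class. In *static* auctions with additive buyers and independent items, separate sales or entry fees earn a constant fraction of the optimum (Babaioff et al., 2014; Yao, 2015), and Cai et al. (2016) obtain the factor 8 for many buyers. Those proofs rely on understanding the single-item problem. We obtain the factor 8 when each item is replaced by an entire finite dynamic market whose optimal mechanism may have no usable description. To our knowledge, this is the first constant-factor guarantee for multi-item auctions with general persistent or allocation-dependent private values.

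**Contribution.** Section 2 defines the model: independent buyers, additive and independent finite markets, privately observed allocations, and participation decided at the outset. In Section 3, we prove that the optimal profit in this model is at most six times the profit from separate sales plus twice the revenue from entry fees. Separate sales alone lose a factor of at most $6+\ln m$. In Section 4, we compute a mechanism with the constant-factor guarantee in time polynomial in the *sum* of the sizes of the single-market game trees. In Section 5, we give explicit index mechanisms for the multi-item version of the random-walk bandit auction of Pavan et al. (2014), assuming an infinite horizon, constant costs, and monotone hazard rates. These mechanisms allow continuous types and public outcomes.

## 2 Preliminaries

Definitions needed only in the proofs appear in Appendix B.

**Dynamic markets.** There are $n$ buyers, $m$ markets, periods $\tau=0,\dots,T-1$ with $T<\infty$, and a discount factor $\gamma\in(0,1]$. Market $j$ consists of:

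- **Types.** Buyer $i$ has a finite type space $\mathcal T_{ij}$. Her initial type $\theta_{ij}$ has law $\omega_{ij}$ with support $\Theta_{ij}$.
- **Allocations.** Buyer $i$ has a finite allocation set $\mathcal X_{ij}$ containing a null allocation $0$. The nonempty feasible set $\mathcal X_j\subseteq\prod_i\mathcal X_{ij}$ is closed under replacing a coordinate by $0$.
- **Payoffs.** Allocation $x$ is worth $v_{ij}(t,x)\in\mathbb R$ to type $t$ and costs the seller $c^\tau_{ij}(x)\in\mathbb R$. Both vanish at $x=0$.
- **Transitions.** After receiving $x$, type $t$ moves to a type drawn from $F_{ij}(\cdot\mid t,x)$.

Initial draws and transition shocks are independent across pairs $(i,j)$. A buyer's utility is her discounted value, summed over markets, minus her payment. The seller's profit is total payment minus total discounted cost.

Types may be multidimensional and may record time and past allocations. A single market may contain many goods with correlated values and complementarities.

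**Mechanisms.** In each period, a mechanism collects type reports and draws feasible allocations as a function of the full history. Each buyer observes only her own allocations. Payments are settled at the end in present value.

Let $u_i(\theta_i)$ be buyer $i$'s expected utility under truthful play, given $\theta_i=(\theta_{ij})_j$. A mechanism is *Bayesian incentive compatible* (BIC) if no initial type gains from any reporting strategy against truthful rivals. It is *individually rational* (IR) if $u_i(\theta_i)\ge0$ for all $i$ and $\theta_i$.

This is the interim participation constraint of Pavan et al. (2014). Anonymous (n.d.) states an ex ante constraint, under which an efficient mechanism with fixed fees already extracts the entire surplus.

## 3 Optimal Multi-Item Dynamic Mechanism Design

**The benchmark.** Let $\mathrm{OPT}$ be the supremum of expected profit over BIC and IR mechanisms for all markets together. By the revelation principle (Myerson, 1986), it also bounds the profit of indirect mechanisms and of mechanisms that disclose more information. Let $\mathrm{Rev}_j$ be the corresponding supremum for market $j$ alone, and put $\mathrm{SRev}=\sum_j\mathrm{Rev}_j$.

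**Entry-fee mechanisms.** A single-market mechanism is *no-loss* if it is BIC and IR and every initial type of every buyer pays, in expectation, at least the cost of serving her. Take no-loss mechanisms $M_1,\dots,M_m$ with interim utilities $U_{ij}(\theta_{ij})$, and post fees $e_i\ge0$.

Buyer $i$ is admitted if her initial report satisfies $\sum_jU_{ij}(\hat\theta_{ij})\ge e_i$. She then pays $e_i$ and takes part in the $m$ mechanisms, which run independently. Otherwise she receives and pays nothing. In that case the seller simulates a truthful buyer starting from $\hat\theta_i$ and withholds whatever the simulated buyer wins.

The resulting mechanism is BIC and IR, and its profit is at least

$$\sum_i e_i\,\Pr\Big[\sum_jU_{ij}(\theta_{ij})\ge e_i\Big] \tag{1}$$

(Lemma C.1). Let $\mathrm{Fee}$ be the supremum of (1) over no-loss mechanisms and fees.

**Theorem 3.1.** *In the model of Section 2,*

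$$\mathrm{OPT}\le 6\,\mathrm{SRev}+2\,\mathrm{Fee}\qquad\text{and}\qquad \mathrm{OPT}\le(6+\ln m)\,\mathrm{SRev}.$$

*In particular, $\max\{\mathrm{SRev},\mathrm{Fee}\}\ge\mathrm{OPT}/8$.*

The constants do not depend on the number of buyers, the horizon, or the type dynamics. Already for one buyer and one period, separate sales can lose a logarithmic factor (Hart & Nisan, 2017). Without independence, both separate sales and bundling can lose an unbounded factor (Hart & Nisan, 2019).

**Overview of the proof.** Static proofs assign each buyer type a *favorite* item and bound the profit from favorites by the single-item optimum. This uses the fact that a mechanism designed for some types can be offered to all types without losing money on the newcomers. A dynamic contract may include refunds or below-cost usage, which a newcomer can exploit. Her response also changes the reports that her rivals face in later periods. We address these problems in three steps.

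1. *Competition becomes a cost.* We put shadow prices on each buyer's complete sequence of messages and allocations in each market. This reduces the problem to one buyer facing a seller with history-dependent costs (Lemmas C.2–C.4).
2. *Every contract concedes rent or surplus.* For each $\lambda$, the first-best surplus of the top $\lambda$ fraction of types is bounded by three terms: the rent of *some* $\lambda$ fraction of types, the surplus the contract destroys, and twice the optimal profit (Lemma C.5). The types who receive the rent need not be the types who create the surplus.
3. *One ranking locates the rent.* A minimax argument produces a random ranking of types that works for all contracts and all $\lambda$ at once (Lemma C.6). Defining favorites by these rankings ensures that no rent is counted in two markets. Entry fees recover the remaining surplus.

## 4 Computational Results

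The proof of Theorem 3.1 starts from an arbitrary joint mechanism, but the approximating mechanism can be found without one. For nonnegative functions $Y_i=(Y_{ij})_j$, where $Y_{ij}$ depends on $\theta_{ij}$, define

$$e(Y_i)=\sum_j\mathbb E\,Y_{ij}-\Big(\sum_j\mathbb E\,Y_{ij}^2\Big)^{1/2}.$$

Consider the program

$$\Phi=\sup\Big\{\sum_i e(Y_i)\;:\;M_1,\dots,M_m\text{ are no-loss},\ \ 0\le Y_{ij}\le U_{ij}\Big\}. \tag{2}$$

Its objective is concave, and its constraints separate across markets. We prove Theorem 3.1 in the stronger form

$$\mathrm{OPT}\le6\,\mathrm{SRev}+\Phi,\qquad \Phi\le2\,\mathrm{Fee}. \tag{3}$$

**Algorithm 1: Separate sales or an entry fee**

1. Solve a linear program for each $\mathrm{Rev}_j$.
2. Solve (2), and set $e_i=\max\{0,e(Y_i)\}$.
3. If $\mathrm{SRev}\ge\Phi/2$, return the mechanisms from step 1. Otherwise, return the entry-fee mechanism from step 2.

Let $N_j=\big(\prod_i|\mathcal T_{ij}||\mathcal X_{ij}|\big)^T$, which bounds the number of complete histories of reports and allocations in market $j$.

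**Theorem 4.1.** *Given a rational instance of the model of Section 2 and $\varepsilon\in(0,1)$, one can compute an exactly BIC and IR mechanism with profit at least $\mathrm{OPT}/8-\varepsilon$. The running time is polynomial in the input length, $T$, $\sum_jN_j$, and $\log(1/\varepsilon)$. It is therefore polynomial for fixed $n$ and $T$.*

By comparison, the joint problem can have $\prod_jN_j$ histories. The quantity $6\,\mathrm{SRev}+\Phi$ lies between $\mathrm{OPT}$ and $8\,\mathrm{OPT}$, so it also provides a computable multi-item benchmark.

## 5 Application: Multi-Item Bandit Auctions

Finite bandit auctions with privately observed allocations are instances of Section 2. We now treat a continuous, infinite-horizon model in which both mechanisms are explicit.

**Bandit auction.** Let $T=\infty$ and $\gamma<1$. In each period, each item goes to at most one buyer. Giving item $j$ to buyer $i$ has a constant cost $c_{ij}$. After $k$ wins of that item, she values it at $\theta_{ij}+Z_{ij,k}$, where $Z_{ij,0}=0$.

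All initial values and all increments of the walks $Z_{ij}$ are independent. The increment laws may depend on $i,j,k$ and have uniformly bounded absolute first moments. The distribution function $G_{ij}$ of $\theta_{ij}$ has a positive continuous density on a compact interval, and the inverse hazard rate $\eta_{ij}=(1-G_{ij})/G'_{ij}$ is nonincreasing. Mechanisms are measurable and have integrable discounted payments.

For a vector $z$ of initial values, let $w_j(S;z)$ be the largest expected discounted value minus cost obtainable from item $j$ using only the buyers in $S$. A Gittins index policy attains it. Define

$$U_{ij}(\theta_{ij})=\mathbb E\big[w_j([n];\theta_{\cdot j})-w_j([n]\setminus\{i\};\theta_{\cdot j})\,\big|\,\theta_{ij}\big],\qquad r_i=\sum_j\sup_{s\ge0}s\Pr[U_{ij}\ge s].$$

**Two index mechanisms.**

- *Virtual index auctions.* Sell each item separately, using the Gittins policy for the costs $c_{ij}+\eta_{ij}(\hat\theta_{ij})$. This is the known optimal single-item allocation (Kakade et al., 2013; Pavan et al., 2014).
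- *Efficient index auctions with an entry fee.* Run a dynamic Vickrey–Clarke–Groves (VCG) auction for each item, and post the fees

$$e_i=\Big(\sum_j\mathbb E\min\{U_{ij},r_i\}-\sqrt2\,r_i\Big)^+.$$

Appendix C specifies the payments.

**Theorem 5.1.** *In this bandit auction, both mechanisms are BIC and IR, even if reports and outcomes are published after every period. The more profitable one earns at least $\mathrm{OPT}/(4+\sqrt2)$. The benchmark $\mathrm{OPT}$ includes mechanisms that show buyers only their own allocations.*

## 6 Conclusion

For independent finite dynamic markets, one posted fee per buyer provides all the coupling needed for a constant fraction of the optimal profit. Up to this constant, the number of items ceases to be a computational obstacle. In the random-walk bandit auction of Section 5, index policies suffice.

Three questions remain. We do not know whether Theorem 3.1 holds when all allocations must be public, since excluding one buyer can then reveal information to another. Our mechanisms need not satisfy participation constraints after period zero. Finally, we do not know the best constants.

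## References

Saeed Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing*, 2014.

Anonymous. Mechanism design as inverse games: A computational approach to dynamic mechanism design. Manuscript, n.d.

Itai Ashlagi, Constantinos Daskalakis, and Nima Haghpanah. Sequential mechanisms with ex-post participation guarantees. In *EC*, 2016.

Susan Athey and Ilya Segal. An efficient dynamic mechanism. *Econometrica*, 2013.

Moshe Babaioff, Nicole Immorlica, Brendan Lucier, and S. Matthew Weinberg. A simple and approximately optimal mechanism for an additive buyer. In *FOCS*, 2014.

Marco Battaglini and Rohit Lamba. Optimal dynamic contracting: The first-order approach and beyond. *Theoretical Economics*, 2019.

Xiaohui Bei and Zhiyi Huang. Bayesian incentive compatibility via fractional assignments. In *SODA*, 2011.

Dirk Bergemann and Juuso Välimäki. The dynamic pivot mechanism. *Econometrica*, 2010.

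Yang Cai, Nikhil R. Devanur, and S. Matthew Weinberg. A duality-based unified approach to Bayesian mechanism design. In *STOC*, 2016.

Yang Cai, Ziyun Chen, and Jinzhao Wu. Simultaneous auctions are approximately revenue-optimal for subadditive bidders. In *FOCS*, 2023.

Constantinos Daskalakis, Maxwell Fishelson, Brendan Lucier, Vasilis Syrgkanis, and Santhoshini Velusamy. Multi-item non-truthful auctions achieve good revenue. arXiv:2002.06702, 2020.

Alon Eden, Michal Feldman, Ophir Friedler, Inbal Talgam-Cohen, and S. Matthew Weinberg. The competition complexity of auctions: A Bulow–Klemperer result for multi-dimensional bidders. In *EC*, 2017.

Péter Eső and Balázs Szentes. Optimal information disclosure in auctions and the handicap auction. *Review of Economic Studies*, 2007.

Yiannis Giannakopoulos and Johannes Hahn. On the power of determinism in multi-item auctions. arXiv:2609.35711, 2026.

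Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Sergiu Hart and Noam Nisan. Approximate revenue maximization with multiple items. *Journal of Economic Theory*, 2017.

Sergiu Hart and Noam Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. *Journal of Economic Theory*, 2019.

Jason Hartline, Robert Kleinberg, and Azarakhsh Malekian. Bayesian incentive compatibility via matchings. In *SODA*, 2011.

Yichen Huang. A Bulow–Klemperer theorem for bundling and improved approximation bounds for simple auctions. arXiv:2610.24973, 2026.

Sham Kakade, Ilan Lobel, and Hamid Nazerzadeh. Optimal dynamic mechanism design and the virtual-pivot mechanism. *Operations Research*, 2013.

Xinye Li and Andrew Chi-Chih Yao. On revenue maximization for selling multiple independently distributed items. *PNAS*, 2013.

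Will Ma and David Simchi-Levi. Reaping the benefits of bundling under high production costs. arXiv:1512.02300, 2015.

Kristóf Madarász and Andrea Prat. Sellers with misspecified models. *Review of Economic Studies*, 2017.

Vahab Mirrokni, Renato Paes Leme, Pingzhong Tang, and Song Zuo. Non-clairvoyant dynamic mechanism design. *Econometrica*, 2020.

Roger Myerson. Multistage games with communication. *Econometrica*, 1986.

Christos Papadimitriou, George Pierrakos, Christos-Alexandros Psomas, and Aviad Rubinstein. On the complexity of dynamic mechanism design. In *SODA*, 2016.

Alessandro Pavan, Ilya Segal, and Juuso Toikka. Dynamic mechanism design: A Myersonian approach. *Econometrica*, 2014.

Maurice Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.

Richard Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 1992.

Andrew Chi-Chih Yao. An n-to-1 bidder reduction for multi-item auctions and its applications. In *SODA*, 2015.

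Hanrui Zhang and Vincent Conitzer. Automated dynamic mechanism design. In *NeurIPS*, 2021.

## A Additional Related Work

**Simple static mechanisms.** Li & Yao (2013) proved the logarithmic bound for separate sales to one additive buyer. Constant-factor results cover production costs for one buyer (Ma & Simchi-Levi, 2015) and subadditive buyers (Cai et al., 2023). Giannakopoulos & Hahn (2026) and Huang (2026) sharpen the constants for static additive auctions. The closest result in form is that of Daskalakis et al. (2020), who attach posted entry fees to static single-item auctions and simulate buyers who stay out. We borrow that simulation.

**Dynamic approximation.** Ashlagi et al. (2016) and Mirrokni et al. (2020) obtain guarantees under ex post participation when values are independent across periods. Our participation constraint is weaker, while our values may persist and respond to allocations.

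**Origins of the techniques.** Simulating other items and reimbursing their value is due to Hart & Nisan (2017). The split into favorite and non-favorite items, and the final variance estimate, follow Babaioff et al. (2014), Yao (2015), and Cai et al. (2016). Eden et al. (2017) define favorites by quantiles. Our reduction to one buyer is a dynamic counterpart of ex ante relaxation (Alaei, 2014) and of surrogate matching with dual prices (Bei & Huang, 2011; Hartline et al., 2011). Sharing profit with the buyer, as in Lemma C.5, is related to the discounting argument of Madarász & Prat (2017). The main new ingredients are the rent inequality and the minimax ranking, which replace the use of a solved single-item problem.

## B Additional Preliminary Definitions

**Upper tail sums.** For a bounded random variable $X\ge0$, define

$$X^\downarrow(z)=\sup\{s\ge0:\Pr[X\ge s]\ge z\},\qquad \operatorname{top}_\lambda(X)=\int_0^\lambda X^\downarrow(z)\,dz.$$

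If $X$ is a function of a finite random type $\theta\in\Theta$, then for $\lambda\in(0,1]$ and every $s$,

$$\operatorname{top}_\lambda(X)=\max_{y:\Theta\to[0,1],\ \mathbb Ey=\lambda}\mathbb E[yX]\ \le\ \lambda s+\mathbb E(X-s)^+. \tag{4}$$

If $s\Pr[X\ge s]\le r$ for all $s\ge0$, then $X^\downarrow(z)\le r/z$.

**The shell of a market.** Fix a BIC and IR mechanism $M$ for all markets. Let $a_{ij}(\theta_i)$ be buyer $i$'s expected discounted value minus cost in market $j$ under truthful play. The profit of $M$ is

$$\sum_i\mathbb E\Big[\sum_ja_{ij}(\theta_i)-u_i(\theta_i)\Big]. \tag{5}$$

The *shell* of market $j$ is an allocation procedure with one *seat* for each buyer.

- In period zero, seat $i$ sends a full initial type vector $\sigma_i\in\prod_k\Theta_{ik}$, called its *ticket*.
- In each later period, it sends a market-$j$ type. Only types with positive probability under $F_{ij}$, given the previous market-$j$ message and allocation, are permitted.
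- The shell runs $M$ on these messages. In the other markets, it simulates truthful types starting from the tickets. It returns to each seat only that seat's market-$j$ allocation.

A seat follows the *reference behavior* if it draws its ticket from the prior and its later messages from $F_{ij}$. When all seats do so, the shell reproduces a truthful run of $M$.

A seat's *record* $h$ is its complete sequence of messages and allocations. Let $\mu_{ij}$ be the law of seat $i$'s record when all seats follow the reference behavior, and let $H_{ij}$ be its finite support.

**Contracts.** Fix $(i,j)$, and let all other seats follow the reference behavior. A *contract* is an incentive compatible and IR single-buyer mechanism of the following form. It collects buyer $i$'s market-$j$ reports. After the initial report, it decides, possibly at random, whether to be *active*. If inactive, it allocates $0$ throughout. If active, it operates seat $i$ using the reports received so far and passes the shell's allocations to the buyer. Its final payment may depend on the reports, the record, and its own randomness.

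Under truthful reporting, a contract has:

- interim utility $u(\theta)\ge0$;
- interim value minus cost $a(\theta)$;
- probability $q(h)$ of being active and producing record $h$.

Every permitted message has positive reference probability, so $q$ is supported on $H_{ij}$. We do not require $q\le\mu_{ij}$ unless stated.

Given *prices* $\pi:H_{ij}\to\mathbb R_{\ge0}$, the contract's *priced surplus* is

$$\tilde a(\theta)=a(\theta)-\mathbb E[\pi(h)\mathbf 1\{\text{active}\}\mid\theta].$$

**Three constructions.**

1. *Mixing.* A lottery over contracts is a contract, because truth-telling is optimal in each component. The quantities $u,a,\tilde a,q$ mix linearly.

2. *Adding a fee.* Take $s\ge0$ and $y:\Theta_{ij}\to[0,1]$, with $y=1$ on $\{u>s\}$ and $y=0$ on $\{u<s\}$. After initial report $\hat\theta$, run the contract with probability $y(\hat\theta)$ and charge an extra $s$. Otherwise remain inactive and charge nothing. Any strategy gives type $\theta$ at most $(u(\theta)-s)^+$, and truth-telling attains this. The result is a contract whose priced surplus minus utility is $y(\tilde a-u+s)$.

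3. *Selling at cost.* Suppose the buyer may stay out or operate the seat herself, paying the seller's costs plus $\pi(h)$. Let $W^\pi(\theta)\ge0$ be her optimal utility. Playing an optimal strategy on her behalf, with these charges, is a contract with $u=\tilde a=W^\pi$. Every contract satisfies $\tilde a\le W^\pi$, since the buyer could imitate its operation of the seat.

## C Omitted Results and Proofs

### C.1 Entry fees

**Lemma C.1.** *An entry-fee mechanism is BIC and IR and earns at least (1). If $0\le Y_{ij}\le U_{ij}$ and $e_i\le\max\{0,e(Y_i)\}$, buyer $i$ is admitted with probability at least $1/2$. Hence $\Phi\le2\,\mathrm{Fee}$.*

*Proof.* Real and simulated truthful rivals supply identically distributed inputs to $M_1,\dots,M_m$. From the viewpoint of market $j$, a buyer's interaction with the other markets is therefore something she could simulate privately. She obtains at most $U_{ij}(\theta_{ij})$ in market $j$ under any strategy. Her total utility is at most $(\sum_jU_{ij}-e_i)^+$, which truth-telling attains.

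Admission depends only on her initial type. The no-loss condition thus makes her expected payments inside the markets cover her costs, proving (1).

The sum $\sum_jY_{ij}$ has variance at most $\sum_j\mathbb EY_{ij}^2$. Cantelli's inequality gives $\Pr[\sum_jY_{ij}\ge e(Y_i)]\ge1/2$. A zero fee is always accepted. ∎

### C.2 Reduction to one buyer

**Lemma C.2 (Assembly).** *Fix market $j$ and one contract for each buyer, with $q_i\le\mu_{ij}$ pointwise. There is a BIC and IR mechanism for market $j$ in which each buyer has the same functions $u$ and $a$ as in her contract.*

*Proof.* Drop $j$. For a prefix $h'$ of a record, let $\mu_i(h')$ and $q_i(h')$ denote the total masses of its extensions.

Connect all contracts to one shell. If contract $i$ is inactive, a stand-in operates its seat, and its allocations are withheld. This is feasible by the closure assumption on $\mathcal X_j$. After prefix $h'$, the stand-in sends message $d$ with probability

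$$\frac{(\mu_i-q_i)(h'd)}{(\mu_i-q_i)(h')}. \tag{6}$$

If the denominator is zero, it uses the reference behavior.

For any procedure operating seat $i$, let $g_i(h)$ be the probability that it sends the messages in $h$ when given the allocations in $h$. Seats interact only through the shell, and each buyer's type responds only to her own allocations. A profile of records therefore has probability

$$K(h_1,\dots,h_n)\prod_i g_i(h_i), \tag{7}$$

where $K$ depends only on the shell.

Let $f_i$ be the factor for the reference behavior. Let $g_i^{\rm act}$ be the contribution of the active contract with a truthful buyer. Summing (7) over reference rivals gives

$$\mu_i=f_i\rho_i,\qquad q_i=g_i^{\rm act}\rho_i$$

for a common factor $\rho_i$, which is positive on $H_i$. The same identities hold for prefixes. Appending a message leaves $\rho_i$ unchanged, while appending an allocation leaves $f_i$ and $g_i^{\rm act}$ unchanged.

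Along a record in $H_i$, the ratios (6) thus equal the corresponding ratios of $f_i-g_i^{\rm act}$, and they telescope. At the empty prefix, this difference is the probability that the contract is inactive. The stand-in consequently contributes exactly $f_i-g_i^{\rm act}$. The whole seat has factor $f_i$ on $H_i$.

Finally, any profile of permitted records with $K>0$ has positive reference probability, so all its components lie in the sets $H_k$. Whatever buyer $i$ reports, the other seats therefore act exactly as reference seats. She faces the environment for which her contract was defined. ∎

**Lemma C.3 (Sections).** *For every $\theta_{i,-j}$, there is a contract with*

$$u=u_i(\cdot,\theta_{i,-j}),\qquad a=a_{ij}(\cdot,\theta_{i,-j}).$$

*The average of its record law over $\theta_{i,-j}$ is $\mu_{ij}$.*

*Proof.* The contract is always active. It sends the ticket $(\hat\theta_{ij},\theta_{i,-j})$ and forwards later reports, replacing any forbidden message by a fixed permitted one. It charges the conditional expectation, given the record, of $M$'s payment minus the buyer's simulated discounted values in the other markets. By the factorization (7), applied with the shell's internal variables included, this conditional expectation does not depend on how the seat chose its messages.

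Any strategy in this contract gives the same utility as a strategy in $M$ for type $(\theta_{ij},\theta_{i,-j})$ that is truthful outside market $j$. Truth-telling corresponds to truth-telling. The contract therefore inherits incentive compatibility, IR, and the stated functions. Averaging over $\theta_{i,-j}$ produces the reference behavior. ∎

Define

$$R_{ij}=\sup\{\mathbb E[a-u]:\text{contracts with }q\le\mu_{ij}\}.$$

This is finite because $a$ is bounded and $u\ge0$. Lemma C.2 gives

$$\sum_iR_{ij}\le\mathrm{Rev}_j. \tag{8}$$

**Lemma C.4 (Prices).** *There are prices $\pi_{ij}\ge0$, numbers $r_{ij}\in[0,R_{ij}]$, and no-loss mechanisms with interim utilities $U_{ij}$ such that:*

*(a) every contract satisfies $\mathbb E[\tilde a-u]\le r_{ij}$ at prices $\pi_{ij}$;*

*(b) $\langle\pi_{ij},\mu_{ij}\rangle\le2R_{ij}-r_{ij}$;*

*(c) $W_{ij}:=W^{\pi_{ij}}\le U_{ij}$.*

*Proof.* Drop the indices. The attainable pairs $(\mathbb E[a-u],q)$ form a convex subset of a finite-dimensional space. The always-inactive contract has $q=0<\mu$ on $H$, so Slater's condition holds. Lagrangian duality gives $\pi^1\ge0$ such that every contract satisfies

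$$\mathbb E[a-u]-\langle\pi^1,q\rangle\le R-\langle\pi^1,\mu\rangle=:r.$$

The inactive contract with no payment shows that $r\ge0$.

Next, maximize expected value minus cost over the buyer's mixed strategies for operating the seat or staying out, subject to $q\le\mu$. This is a finite linear program. Take an optimal strategy, with record law $q^*$, and optimal dual prices $\pi^2\ge0$.

The strategy is optimal at prices $\pi^2$ for every initial type, since each has positive probability. Complementary slackness gives $\langle\pi^2,q^*\rangle=\langle\pi^2,\mu\rangle$. Use this strategy to sell at cost with prices $\pi^2$. The contract has utility $U=W^{\pi^2}$, covers its costs on every record, and satisfies $q^*\le\mu$. Its profit is $\langle\pi^2,\mu\rangle$, which is therefore at most $R$. Lemma C.2 assembles these contracts into a no-loss mechanism.

Set $\pi=\pi^1+\pi^2$. Then (a) follows from $\pi\ge\pi^1$, and (c) follows from $\pi\ge\pi^2$. Finally, $\langle\pi,\mu\rangle\le(R-r)+R$, which is (b). ∎

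### C.3 Locating information rents

For the next two lemmas, fix $(i,j)$ and use the prices from Lemma C.4. A contract's *lost surplus* is $L=\mathbb E[W-\tilde a]$. Recall that $W-\tilde a\ge0$ pointwise.

**Lemma C.5 (Rent inequality).** *We have $s\Pr[W\ge s]\le r$ for all $s\ge0$. Moreover, every contract and every $\lambda\in(0,1]$ satisfy*

$$\operatorname{top}_\lambda(W)\le\operatorname{top}_\lambda(u)+L+2r.$$

*Proof.* For the first claim, add the fee $s$ to the at-cost contract, with $y=\mathbf 1\{W\ge s\}$, and apply Lemma C.4(a).

For the second, mix the given contract equally with the at-cost contract. The mixture has utility $(u+W)/2$ and priced surplus $(\tilde a+W)/2$. Choose $s\ge0$ and $y:\Theta\to[0,1]$ such that

$$\mathbb Ey=\lambda,\qquad y=1\text{ on }\{u+W>s\},\qquad y=0\text{ on }\{u+W<s\}.$$

Add the fee $s/2$ to the mixture, using $y$. Lemma C.4(a) gives

$$\mathbb E[y(\tilde a-u)]+\lambda s\le2r.$$

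Since $u\ge0$, we have $y=1$ whenever $W>s$. Hence

$$\mathbb E[y\tilde a]\ge\mathbb E[yW]-L\ge\mathbb E(W-s)^+-L.$$

Combining the two displays yields $\lambda s+\mathbb E(W-s)^+\le\mathbb E[yu]+L+2r$. Now apply (4) to each side. ∎

**Lemma C.6 (A common ranking).** *There is a random variable $\xi$, uniform on $(0,1)$ and jointly distributed with $\theta$, such that every contract and every $\lambda\in(0,1]$ satisfy*

$$\operatorname{top}_\lambda(W)\le\mathbb E[u(\theta)\mathbf 1\{\xi<\lambda\}]+L+(2+\ln4)\,r.$$

*Proof.* Fix $\delta\in\{1,\frac12,\frac14,\dots\}$. The functions $y:\Theta\to[0,1]$ with $\mathbb Ey=\delta$ form a compact convex set. The attainable pairs $(u,L)$ form a convex set. The expression $\mathbb E[yu]+L$ is continuous and affine in each argument.

Sion's minimax theorem (Sion, 1958) allows the maximum and infimum of such a function to be exchanged when one of the two convex sets is compact. By Lemma C.5, there is thus a single $y_\delta$, with $\mathbb Ey_\delta=\delta$, such that

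$$\operatorname{top}_\delta(W)\le\mathbb E[y_\delta u]+L+2r\qquad\text{for every contract.} \tag{9}$$

To make these selections nested, put

$$\bar y_\delta=\min\Big\{1,\sum_{k\ge0}y_{2^{-k}\delta}\Big\}.$$

These functions are nondecreasing in $\delta$ and satisfy $\bar y_\delta\ge y_\delta$, $\bar y_1=1$, and $\mathbb E\bar y_\delta\le2\delta$. In particular, they tend to zero on $\Theta$ as $\delta\to0$. There is therefore a dyadic random variable $D$ with $\Pr[D\le\delta\mid\theta]=\bar y_\delta(\theta)$.

On the event $D=\delta$, draw $\xi$ uniformly between $\Pr[D<\delta]$ and $\Pr[D\le\delta]$. Then $\xi$ is uniform on $(0,1)$, and $D\le\delta$ implies $\xi<2\delta$ almost surely.

Given $\lambda$, choose a dyadic $\delta\in(\lambda/4,\lambda/2]$. Since $u\ge0$,

$$\mathbb E[y_\delta u]\le\mathbb E[u\mathbf 1\{D\le\delta\}]\le\mathbb E[u\mathbf 1\{\xi<\lambda\}].$$

Also, $W^\downarrow(z)\le r/z$ gives $\operatorname{top}_\lambda(W)-\operatorname{top}_\delta(W)\le r\ln4$. Substitute both bounds into (9). ∎

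**Lemma C.7 (Non-favorite surplus).** *For $j=1,\dots,m$, let $X_j\ge0$ be bounded and satisfy $s\Pr[X_j\ge s]\le r_j$ for all $s\geq 0$, where $r_j>0$. Put $r=\sum_jr_j$ and $Y_j=\min\{X_j,r\}$. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $(0,1)$, and define*

$$\lambda_j=\min\Big\{1,\ r_j\min_{k\ne j}\frac{\xi_k}{r_k}\Big\},$$

*with $\lambda_1=1$ if $m=1$. Then the events $\{\xi_j<\lambda_j\}$ are disjoint, and*

$$\mathbb EX_j-\mathbb E\operatorname{top}_{\lambda_j}(X_j)\le\mathbb EY_j,\qquad \sum_j\mathbb EY_j^2\le2r^2,\qquad \sum_j\mathbb EY_j\le(1+\ln m)\,r.$$

*Proof.* On $\{\xi_j<\lambda_j\}$, the index $j$ is the unique minimizer of $\xi_k/r_k$. This proves disjointness.

For $z<1$, a union bound gives $\Pr[\lambda_j<z]\le zr/r_j$. Since $zX_j^\downarrow(z)\le r_j$,

$$\mathbb EX_j-\mathbb E\operatorname{top}_{\lambda_j}(X_j)=\int_0^1X_j^\downarrow(z)\Pr[\lambda_j<z]\,dz\le\int_0^1\min\{X_j^\downarrow(z),r\}\,dz=\mathbb EY_j.$$

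Next, $\mathbb EY_j^2=\int_0^r2s\Pr[X_j>s]\,ds\le2rr_j$. Finally,

$$\mathbb EY_j\le\int_0^r\min\{1,r_j/s\}\,ds=r_j\big(1+\ln(r/r_j)\big).$$

Sum over $j$, using that the entropy of $(r_j/r)_j$ is at most $\ln m$. ∎

### C.4 Proof of Theorem 3.1

Fix $M$ and buyer $i$. Put $r_i=\sum_jr_{ij}$ and $R_i=\sum_jR_{ij}$, so $r_i\le R_i$. Let $Y_{ij}=\min\{W_{ij},r_i\}$.

Let $\tilde a_{ij}(\theta_i)$ be the priced surplus, at $\theta_{ij}$, of the section contract for $\theta_{i,-j}$. Lemma C.3 gives

$$\mathbb Ea_{ij}=\mathbb E\tilde a_{ij}+\langle\pi_{ij},\mu_{ij}\rangle. \tag{10}$$

If $r_{ij}=0$, Lemma C.5 gives $W_{ij}=0$, and hence $\tilde a_{ij}\le0$. For each remaining market, draw a rank $\xi_j$ as in Lemma C.6, so that the pairs $(\theta_{ij},\xi_j)$ are independent across markets. Define $\lambda_j$ as in Lemma C.7, using these markets and the numbers $r_{ij}$.

Condition on the buyer's initial types and ranks outside market $j$. This fixes both the section contract and $\lambda_j$, and leaves the law of $(\theta_{ij},\xi_j)$ unchanged. Apply Lemma C.6, remove the conditioning, and use Lemma C.7:

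$$\begin{aligned}
\mathbb E\tilde a_{ij}-\mathbb E[u_i\mathbf 1\{\xi_j<\lambda_j\}]
&\le\mathbb EW_{ij}-\mathbb E\operatorname{top}_{\lambda_j}(W_{ij})+(2+\ln4)\,r_{ij}\\
&\le\mathbb EY_{ij}+(2+\ln4)\,r_{ij}.
\end{aligned}$$

The events are disjoint and $u_i\ge0$. Summing over $j$ therefore gives

$$\mathbb E\Big[\sum_j\tilde a_{ij}-u_i\Big]\le\sum_j\mathbb EY_{ij}+(2+\ln4)\,r_i.$$

Restore the prices using (10) and Lemma C.4(b):

$$\mathbb E\Big[\sum_ja_{ij}-u_i\Big]\le2R_i+(1+\ln4)\,r_i+\sum_j\mathbb EY_{ij}\le(3+\ln4)R_i+\sum_j\mathbb EY_{ij}. \tag{11}$$

Lemma C.7 implies $\sum_j\mathbb EY_{ij}\le e(Y_i)+\sqrt2R_i$. By Lemma C.4(c), the functions $Y_{ij}$ for all buyers are jointly feasible in (2). Summing (11) over buyers and using (5) and (8), the profit of $M$ is at most

$$(3+\ln4+\sqrt2)\,\mathrm{SRev}+\Phi\le6\,\mathrm{SRev}+\Phi.$$

Taking the supremum over $M$ and applying Lemma C.1 proves (3), and hence the first bound.

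For the second bound, substitute $\sum_j\mathbb EY_{ij}\le(1+\ln m)R_i$ into (11) and use $4+\ln4<6$. ∎

### C.5 Proof of Theorem 4.1

**Linear constraints.** We describe each market in sequence form, in the spirit of Papadimitriou et al. (2016) and Zhang & Conitzer (2021). Delete any individual allocation that occurs in no feasible profile.

For each sequence of report profiles and allocations, let $\alpha$ be the probability of those allocations when the reports are fixed. Allocation rules correspond to nonnegative solutions of the usual linear flow equations.

For a sequence $h$ of buyer $i$'s own reports and allocations, let $\rho_i(h)$ be the probability of its allocations, given its reports and truthful rivals. This is linear in $\alpha$. Taking conditional expectations lets us assume that her payment depends only on $h$. Use as a variable $b_i(h)=\rho_i(h)\cdot\text{payment}(h)$.

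Fix her initial type and consider the tree of her types, reports, and allocations. Assign a leaf with type sequence $t$ the weight

$$\Big(\prod_{\tau<T-1}F_{ij}(t_{\tau+1}\mid t_\tau,x_\tau)\Big)\Big(\rho_i(h)\sum_\tau\gamma^\tau v_{ij}(t_\tau,x_\tau)-b_i(h)\Big).$$

A pure strategy's utility is the sum of the weights of the leaves consistent with it. Her best-response utility is obtained by taking maxima at report nodes and sums at all other nodes.

Introduce one upper-bound variable per node, and require the root variable to be at most the truthful utility. These linear constraints express BIC. The IR constraints, the no-loss constraints, and profit are also linear. Each tree has at most $N_j^2$ leaves.

**Optimization.** Step 1 of Algorithm 1 is now linear programming. Let $B$ bound the absolute total value and the absolute total cost for any buyer in any market. The no-loss constraints imply $0\le Y_{ij}\le U_{ij}\le2B$.

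Step 2 thus maximizes a concave Lipschitz function over a rational polytope, namely the projection of the constraints onto $Y$. The ellipsoid method finds a feasible point with any prescribed additive accuracy in polynomial time (Grötschel et al., 1988). A linear program recovers the other variables. Round the fees down to nonnegative rationals.

**Recovering a mechanism.** Every mechanism gives a feasible point. Conversely, a feasible point gives a mechanism provided that $\rho_i(h)>0$ whenever $b_i(h)\ne0$.

To ensure this, mix the solution, with weight $\delta$, with the rule that allocates uniformly from $\mathcal X_j$ and charges nothing. That rule is BIC and makes every $\rho_i(h)$ positive. Give each buyer a rebate of $\delta B$ in each market.

The new interim utilities are at least $(1-\delta)$ times the old ones. In the entry-fee case, each interim profit is at least $-2\delta B$, and we multiply the fees by $1-\delta$. The incentive argument in Lemma C.1 does not use the no-loss condition, so BIC and IR hold exactly. In either case, the profit guarantee falls by $O(nm\delta B)$.

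Choose $\delta$ and the numerical accuracy so that the total loss is at most $\varepsilon$. By (3), the returned mechanism earns at least

$$\max\{\mathrm{SRev},\Phi/2\}-\varepsilon\ge\mathrm{OPT}/8-\varepsilon.\qquad∎$$

### C.6 Proof of Theorem 5.1

We use one published result. In a discounted bandit problem with bounded rewards and independent arms that are frozen when not played, a Gittins policy is optimal, and the optimal value is submodular in the set of available arms (Weber, 1992). We always include an idle arm with reward zero. Our moment assumption makes the discounted rewards absolutely integrable, so the result extends to our setting by truncation.

Drop $j$ when discussing one item. Write

$$w(z)=w([n];z),\qquad D_i(z)=w(z)-w([n]\setminus\{i\};z).$$

Submodularity gives, for every $S\subseteq[n]$,

$$w(S;z)\le w(z)-\sum_{i\notin S}D_i(z). \tag{12}$$

**Dynamic VCG.** Run the efficient policy on the reports. Buyer $i$ initially pays $w([n]\setminus\{i\};\hat\theta)$. She pays the cost whenever she wins. Whenever a rival wins, she receives that rival's reported value minus cost. These are the team transfers of Athey & Segal (2013), normalized to give the utilities of the pivot mechanism of Bergemann & Välimäki (2010).

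Against truthful rivals, her expected utility is total surplus minus a term she cannot affect. Any strategy induces a feasible bandit policy, even if all past reports and outcomes are public. Truth-telling is therefore optimal and gives interim utility $U_{ij}$.

The mechanism is no-loss, because the rivals' expected surplus never exceeds $w([n]\setminus\{i\};\theta)$. Its profit is $P_j=\mathbb E[w-\sum_iD_i]$. The proof of Lemma C.1 consequently applies, including under public disclosure.

**An envelope bound.** In any BIC and IR multi-item mechanism, let $Q_{ij}(\theta_i)$ be buyer $i$'s expected discounted number of wins of item $j$. Fix $\theta_{i,-j}$. Initial value $\theta'$ can imitate $\theta$ by adding $\theta-\theta'$ to every report for item $j$. Hence

$$u_i(\theta')\ge u_i(\theta)+(\theta'-\theta)Q_{ij}(\theta).$$

Thus $u_i$ is convex and Lipschitz in this coordinate, with derivative $Q_{ij}$ almost everywhere. For any upper interval $I$ of initial values, integration by parts and IR give

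$$\mathbb E[u_i\mathbf 1\{\theta_{ij}\in I\}\mid\theta_{i,-j}]\ge\mathbb E[\eta_{ij}Q_{ij}\mathbf 1\{\theta_{ij}\in I\}\mid\theta_{i,-j}]. \tag{13}$$

Put $\varphi_i(s)=s-\eta_i(s)$ and $V_j=\mathbb E\,w(\varphi(\theta))$. Taking $I$ to be the whole support shows that no BIC and IR mechanism for item $j$ alone earns more than $V_j$.

Let $r_{ij}=\sup_s s\Pr[U_{ij}\ge s]$. Applying this bound to dynamic VCG, without and with fees for that item, gives

$$P_j\le V_j,\qquad\sum_ir_{ij}\le V_j. \tag{14}$$

**The virtual index auction earns $V_j$.** We recall the handicap construction of Eső & Szentes (2007). Define

$$\Gamma_i(s)=\mathbb E\,D_i\big(s,\varphi_{-i}(\theta_{-i})\big).$$

This function is convex. Let $\Gamma_i'$ be the subgradient given by buyer $i$'s expected discounted wins under the index policy.

Run dynamic VCG with each buyer's cost raised by $\eta_i(\hat\theta_i)$, and add the initial charge

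$$\Gamma_i(\varphi_i(\hat\theta_i))-\int_{\underline\theta_i}^{\hat\theta_i}\Gamma_i'(\varphi_i(s))\,ds,$$

where $\underline\theta_i$ is her lowest initial value. A buyer of type $\theta$ who reports $\hat\theta$ obtains at most $\Gamma_i(\theta-\eta_i(\hat\theta))$ from the VCG stage, whatever she reports later. Her total utility is thus at most

$$\int_{\underline\theta_i}^{\hat\theta}\Gamma_i'(\varphi_i(s))\,ds+\int_{\hat\theta}^{\theta}\Gamma_i'(s-\eta_i(\hat\theta))\,ds\ \le\ \int_{\underline\theta_i}^{\theta}\Gamma_i'(\varphi_i(s))\,ds.$$

The inequality holds for either order of $\theta$ and $\hat\theta$, because $\eta_i$ is nonincreasing and $\Gamma_i'$ is nondecreasing. Truth-telling attains the right side, which is nonnegative. The auction is therefore BIC and IR, also under public disclosure. For this auction, (13) holds with equality on the whole support, so its profit is $V_j$.

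**The multi-item bound.** Take any BIC and IR mechanism, with $a_{ij}$ as in (5). For each buyer, apply Lemma C.7 to the items with $r_{ij}>0$, using

$$X_j=U_{ij},\qquad\xi_j=1-G_{ij}(\theta_{ij}).$$

Let $E_{ij}=\{\xi_j<\lambda_j\}$. If $r_{ij}=0$, then $U_{ij}=0$ almost surely, and we let $E_{ij}$ be empty. For each buyer these events are disjoint. The profit is therefore at most

$$\sum_j\sum_i\mathbb E[(a_{ij}-u_i)\mathbf 1_{E_{ij}}]+\sum_j\sum_i\mathbb E[a_{ij}\mathbf 1_{E_{ij}^c}]. \tag{15}$$

Conditional on all initial values, the allocation of item $j$ to any subset of buyers is a feasible randomized bandit policy for that subset. Given $\theta_{i,-j}$, the event $E_{ij}$ is an upper interval. By (13), the first inner sum in (15) is at most $V_j$.

For the second inner sum, apply (12) to the set of buyers for whom $E_{ij}$ fails. Since $E_{ij}$ depends only on $\theta_i$,

$$\sum_i\mathbb E[a_{ij}\mathbf 1_{E_{ij}^c}]\le P_j+\sum_i\mathbb E[U_{ij}\mathbf 1_{E_{ij}^c}].$$

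The function $U_{ij}$ is nondecreasing, and $\lambda_j$ is independent of $\theta_{ij}$. For $r_{ij}>0$, Lemma C.7 therefore gives

$$\mathbb E[U_{ij}\mathbf 1_{E_{ij}^c}]=\mathbb EU_{ij}-\mathbb E\operatorname{top}_{\lambda_j}(U_{ij})\le\mathbb E\min\{U_{ij},r_i\}.$$

By the definition of $e_i$, the sum of the right side over $j$ is at most $e_i+\sqrt2r_i$. Substituting into (15) and using (14),

$$\mathrm{OPT}\le(2+\sqrt2)\sum_jV_j+\sum_ie_i.$$

The virtual index auctions earn $\sum_jV_j$. For $Y_{ij}=\min\{U_{ij},r_i\}$, Lemma C.7 gives $e_i\le\max\{0,e(Y_i)\}$, so the entry-fee mechanism earns at least $\frac12\sum_ie_i$ by Lemma C.1. The more profitable mechanism earns at least $\mathrm{OPT}/(4+\sqrt2)$. ∎
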